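# ITERATIVE SCHEMES WITH FINITE INFORMATION FOR EQUILIBRIUM PROBLEMS: A COMPACTNESS DICHOTOMY AND THE ROLE OF RESIDUAL ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strongly convergent extragradient schemes operate on exact vectors of an infinite-dimensional space. We ask whether convergence can be kept when each iteration reads only finitely many values of the bifunction. Consider the solvable pseudomonotone equilibrium problems, with standard convexity and semicontinuity assumptions, on a closed convex subset $\mathbb K$ of a separable Hilbert space. We prove that a method of this kind converges strongly on all of them if and only if $\mathbb K$ is boundedly compact. For every other $\mathbb K$, no such method converges even weakly on all solvable convex quadratic problems, although it may be adaptive, be randomized and use exact arithmetic. Two successive limits always suffice. For bifunctions with a continuous diagonal gradient, one limit suffices on every $\mathbb K$ if the norm of the residual can also be estimated up to constant factors and the efficiency constant of the estimate is known. For deterministic methods on the whole space, this knowledge cannot be dropped.

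## 1. Introduction

Throughout, $\mathbb E$ is a separable infinite-dimensional real Hilbert space, $\mathbb K\subset\mathbb E$ is non-empty, closed and convex, and $f:\mathbb E\times\mathbb E\to\mathbb R$ vanishes on the diagonal of $\mathbb K\times\mathbb K$. The *equilibrium problem* [2] reads:

$$\text{Find } x\in\mathbb K \text{ such that } f(x,y)\ge 0,\ \forall y\in\mathbb K. \tag{EP}$$

We write $\Sigma$ for its solution set and call $f$ *solvable* if $\Sigma\neq\emptyset$. The following conditions will be used.

(f1) If $x,y\in\mathbb K$ and $f(x,y)\ge0$, then $f(y,x)\le 0$.

(f2) $f(\cdot,y)$ is norm upper semicontinuous on $\mathbb K$ for each $y\in\mathbb E$.

(f3) $f(x,\cdot)$ is convex and continuous on $\mathbb E$ for each $x\in\mathbb K$.

Under them $\Sigma$ is closed and convex (Lemma 2.2), and $\varsigma^*$ denotes its element of least norm.

The extragradient method for (EP) [3] has many strongly convergent modifications, such as [4, 5]. Our starting point is the inertial scheme of Muangchoo [1]. Under additional weak semicontinuity and Lipschitz-type assumptions it converges in norm to $\varsigma^*$, and its step size rule requires no constant of the problem. Each iteration, however, needs the exact vector

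$$y_n=\arg\min_{y\in\mathbb K}\{\chi_nf(t_n,y)+\tfrac12\|t_n-y\|^2\}.$$

Strong and weak convergence differ only in infinite dimension, and there a computation sees only finitely many numbers describing such a vector. One may hope that refining the discretization during the iteration, perhaps adaptively or at random, removes the difficulty. This leads to the question:

*Is there a convergent scheme for (EP) that uses finitely many values of $f$ per iteration? If not, what further information is needed?*

There are warnings in earlier work. Seidman [6] showed that least-squares projection can diverge for ill-posed equations. Convergence theorems for discretized regularization of monotone problems usually tie the parameters to approximation properties of the unknown solution; see [7]. Bakushinskii [8] excluded regularization from noisy data of unknown accuracy, whereas our data are exact. Bastounis, Hansen and Vlačić [9] proved impossibility results, also for randomized algorithms, about reaching a prescribed accuracy in finite-dimensional convex problems with inexact input.

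The closest result known to us is due to Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [10]: deterministic solution of general bounded invertible systems in $\ell^2$ from their matrix entries takes exactly two limits. By a skew-symmetric embedding, this already excludes deterministic strongly convergent methods that read the matrix entries of unconstrained monotone linear problems. It does not cover convex minimization, since Galerkin's method solves every invertible positive system. Nor does it cover general feasible sets or exact evaluations at random points.

Our contributions are the following.

(i) A method with finitely many values per iteration that converges strongly for all solvable $f$ satisfying (f1)–(f3) exists exactly when $\mathbb K$ is *boundedly compact*, that is, its bounded closed subsets are compact. Two successive limits suffice for every $\mathbb K$ (Theorem 3.1 and Corollary 3.1).

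(ii) If $\mathbb K$ is not boundedly compact, even weak convergence is impossible for randomized methods on the class of solvable convex quadratic problems. Strong convergence remains impossible when the solution is known to be unique (Theorem 3.2). The bad problems have the form of the test problem in [1, Example 5.1].

(iii) If $f$ has a continuous diagonal gradient, a constant-factor estimate of the residual norm restores strong convergence to $\varsigma^*$ on every $\mathbb K$. The method needs the efficiency constant of the estimate but not its reliability constant (Theorem 3.3). For deterministic methods on $\mathbb K=\mathbb E$, knowing the reliability constant instead is not enough (Theorem 3.4).

The strategy of waiting for a method to converge and then altering unseen data is that of [10]. It cannot be used directly against randomized methods, because one exact value at a random point can detect any fixed alteration of a quadratic. We therefore conceal each alteration under a small Gaussian perturbation of the problem, whose effect on the solution is corrected by the next alteration. Our positive results concern information only, and no bound on their running time is claimed.

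## 2. Preliminaries

Fix an orthonormal basis $\{b_i\}$ of $\mathbb E$ and a dense sequence $\{p_i\}$ in $\mathbb K$. Closed balls are denoted by $B(x,r)$, the metric projection by $P_{\mathbb K}$, and the normal cone by $N_{\mathbb K}$. We put $(u\otimes v)x=\langle v,x\rangle u$ and $\|x\|_Q^2=\langle Qx,x\rangle$.

**Definition 2.1.** A *finite method* draws a seed $\xi$ uniformly from $[0,1]$. At time $n$ it chooses a pair in $\mathbb E\times\mathbb E$, receives the exact value $v_n$ of $f$ at that pair, and outputs $x_n\in\mathbb E$. The pair is a Borel function of the *transcript* $\tau_{n-1}=(\xi,v_1,\dots,v_{n-1})$, and $x_n$ is a Borel function of $\tau_n$. The method is *deterministic* if it ignores $\xi$.

The method may depend on $\mathbb K$ in any way. Iterations containing an adaptively chosen finite number of evaluations are included, by repeating the last output until the iteration ends.

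A *datum* is a pair $q=(Q,c)$, where $Q$ is bounded and self-adjoint and $c\in\mathbb E$. Put $\|q\|=\|Q\|+\|c\|$ and

$$\varphi_q(x)=\tfrac12\langle Qx,x\rangle-\langle c,x\rangle,\qquad f_q(x,y)=\varphi_q(y)-\varphi_q(x).$$

The *coordinates* of $q$ are the numbers $\langle Qb_i,b_l\rangle$ and $\langle c,b_i\rangle$. We write $q_j\rightsquigarrow q$ if $f_{q_j}\to f_q$ pointwise. For bounded sequences this is equivalent to convergence of the coordinates. The transcript of a method run on $f_q$ is denoted by $\tau_n(q)$.

Let $\mathcal Q=\{f_q:0\preceq Q\preceq I\}$. Its members satisfy (f1)–(f3) and conditions (h1)–(h4) of [1], and their solutions are the minimizers of $\varphi_q$ on $\mathbb K$. Moreover,

$$\langle Qx-c,v\rangle=f_q(x-\tfrac12v,\ x+\tfrac12v). \tag{1}$$

Thus a finite method can learn the whole restriction of $f_q$ to any finite-dimensional subspace. On $\mathcal Q$, Definition 2.1 therefore covers exact Galerkin subproblems on adaptively or randomly chosen subspaces.

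**Lemma 2.1.** *Assume (f2) and (f3). Let $C\subset\mathbb K$ be non-empty and compact, and let $y\in\mathbb E$. There are $r,M>0$ such that*

$$f(x,y')\le(1-\theta)f(x,y)+\theta M\quad\text{whenever } x\in C,\ \ \theta:=\|y'-y\|/r\le1 .$$

*Proof.* The function $\sup_{x\in C}f(x,\cdot)$ is finite, convex and lower semicontinuous on $\mathbb E$, hence continuous [11]. So it is at most some $M>0$ on a ball $B(y,r)$. Write $y'=(1-\theta)y+\theta y''$ with $y''\in B(y,r)$ and use convexity. $\square$

The next statement is a countable form of Minty's lemma.

**Lemma 2.2.** *Assume (f1)–(f3) and let $x\in\mathbb K$. If $x\in\Sigma$, then $f(p_i,x)\le0$ for all $i$. Conversely, if $f(p_i,x)\le0$ whenever $\|p_i-x\|<1$, then $x\in\Sigma$. In particular, $\Sigma$ is closed and convex.*

*Proof.* The first claim follows from (f1). For the converse, fix $y\in\mathbb K$ and $t_k\downarrow0$ in $(0,1)$. Choose $i_k$ with $\|p_{i_k}-x-t_k(y-x)\|\le t_k^2$. Then $p_{i_k}=(1-t_k)x+t_ky_k$ with $y_k\to y$. For large $k$,

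$$0=f(p_{i_k},p_{i_k})\le t_kf(p_{i_k},y_k).$$

Lemma 2.1 with $C=\{x\}\cup\{p_{i_k}\}_k$ gives $\liminf_k f(p_{i_k},y)\ge0$. Now (f2) gives $f(x,y)\ge0$. $\square$

**Lemma 2.3.** *Let random vectors $Z_k\in\mathbb R^d$ converge in probability to $Z$, and let their laws converge in total variation. Then $\psi(Z_k)\to\psi(Z)$ in probability for every Borel map $\psi$ into a separable metric space.*

*Proof.* The limit of the laws must be the law of $Z$. By Lusin's theorem, $\psi$ is uniformly continuous on a compact set $C$ with $\mathbb P(Z\notin C)<\epsilon$. For large $k$ we have $\mathbb P(Z_k\notin C)<2\epsilon$, and the claim follows. $\square$

**Lemma 2.4.** ([12]) *Let $C\subset\mathbb E$ be non-empty, bounded, closed and convex. Let $F:C\to\mathbb E$ be continuous and pseudomonotone, meaning that $\langle F(x),y-x\rangle$ satisfies (f1) on $C$. Then $0\in F(a)+N_C(a)$ for some $a\in C$.*

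## 3. Main results

### 3.1. What values can achieve

**Algorithm 1**

STEP 0: Choose $D\in\{2,\infty\}$ and integers $n,m\ge1$.

STEP 1: Evaluate $f(p_i,p_l)$ for $i\le n$ and $l\le m$.

STEP 2: Call $p_l$ admissible if $f(p_i,p_l)<1/n$ for every $i\le n$ with $\|p_i-p_l\|<D$.

STEP 3: Let $x_{n,m}$ be the first admissible point of least norm, or $p_1$ if no point is admissible.

**Theorem 3.1.** *Let $f$ be solvable and satisfy (f1)–(f3).*

(i) *For $D=\infty$ we have $\lim_{n}\lim_{m}x_{n,m}=\varsigma^*$, both limits being in norm.*

(ii) *Let $\mathbb K$ be boundedly compact and $D=2$. Choose $m(n)$ so that every point of $\mathbb K\cap B(0,n)$ is within $n^{-2}$ of $\{p_1,\dots,p_{m(n)}\}$. Then $x_{n,m(n)}\to\varsigma^*$.*

*Proof.* (i) The set $U_n=\{x\in\mathbb K:f(p_i,x)<1/n,\ i\le n\}$ is convex, is open in $\mathbb K$, and contains $\Sigma$. Hence $\{x_{n,m}\}_m$ is eventually a minimizing sequence for the norm on $U_n$. By the parallelogram law it converges to the least-norm point $\bar x_n$ of $\overline{U_n}$.

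The sets $\overline{U_n}$ decrease, and their intersection is $\Sigma$ by Lemma 2.2. For $k\ge n$,

$$\|\bar x_k-\bar x_n\|^2\le\|\bar x_k\|^2-\|\bar x_n\|^2,\qquad \|\bar x_k\|\le\|\varsigma^*\|.$$

So $\bar x_n$ converges to a point of $\Sigma$ of norm at most $\|\varsigma^*\|$, which is $\varsigma^*$.

(ii) Apply Lemma 2.1 with $y=\varsigma^*$ and $C=\mathbb K\cap B(\varsigma^*,3)$. For large $n$ there is $l\le m(n)$ with $\|p_l-\varsigma^*\|\le n^{-2}$. If $\|p_i-p_l\|<2$, then $p_i\in C$, and so $f(p_i,p_l)\le M/(rn^2)<1/n$ for large $n$. Thus $p_l$ is admissible and $\limsup_n\|x_{n,m(n)}\|\le\|\varsigma^*\|$.

The sequence is therefore relatively compact. Each cluster point $\bar x$ satisfies $f(p_i,\bar x)\le0$ whenever $\|p_i-\bar x\|<1$. By Lemma 2.2 it lies in $\Sigma$, and hence it equals $\varsigma^*$. $\square$

### 3.2. What values cannot achieve

The first lemma moves the minimizer of a quadratic from $m$ to $z$. On the hyperplane through $m$ orthogonal to $w$, the function changes only by a constant.

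**Lemma 3.1.** *Let $Q\succeq0$ be invertible, $m,z\in\mathbb E$, $d=z-m$ and $\eta>0$. Let $w$ be a unit vector with $\langle w,d\rangle>0$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Define*

$$\omega=\frac{w}{\langle w,d\rangle},\qquad T=I-d\otimes\omega,\qquad Q'=T^*QT+\eta\,\omega\otimes\omega .$$

*Then $Q'\succeq0$ is invertible, $\|d\|_{Q'}^2=\eta$, and*

$$\|x-z\|^2_{Q'}=\|T(x-m)\|_Q^2+\eta\,(\langle\omega,x-m\rangle-1)^2, \tag{2}$$

$$\|Q'\|^{1/2}\le\|Q\|^{1/2}+\frac{\|\Pi d\|_Q+\sqrt\eta}{\langle w,d\rangle}, \tag{3}$$

$$Q'^{-1}\preceq Q^{-1}+\eta^{-1}d\otimes d. \tag{4}$$

*Proof.* The relations $Td=0$ and $\langle\omega,d\rangle=1$ give $\|d\|^2_{Q'}=\eta$ and (2). Since $Tx\perp w$, we have $Tx=\Pi x-\langle\omega,x\rangle\Pi d$, which gives (3). Finally, $x=Tx+\langle\omega,x\rangle d$, so the Cauchy–Schwarz inequality yields

$$\langle v,x\rangle^2\le\big(\langle Q^{-1}v,v\rangle+\eta^{-1}\langle v,d\rangle^2\big)\|x\|_{Q'}^2 .$$

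Taking $v=x$ proves invertibility. Taking $x=Q'^{-1}v$ proves (4). $\square$

Let $g_1,g_2,\dots$ enumerate the data $(b_i\otimes b_l+b_l\otimes b_i,0)$ and $(0,b_i)$. With independent standard normal variables $Z_s$, put

$$\Gamma=\sum_{s\ge1}2^{-s}Z_sg_s .$$

The series converges in norm almost surely. The next lemma says that, after adding any positive multiple of $\Gamma$, even a discontinuous method cannot detect a change of the problem that tends to zero pointwise. Its proof uses the standard orthonormalization of adaptive Gaussian information; see [13].

**Lemma 3.2.** *Fix a finite method, $n\ge0$ and $\sigma>0$. Let $\Gamma$, $\xi$ and a $\sigma$-field $\mathcal F$ be independent. Let $U_j,U$ be $\mathcal F$-measurable random data with $U_j\rightsquigarrow U$ almost surely. Then*

$$\mathbb P\big(H\cap\{\tau_n(U_j+\sigma\Gamma)\in W\}\big)-\mathbb P\big(H\cap\{\tau_n(U+\sigma\Gamma)\in W\}\big)\to0,$$

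*uniformly over $H\in\mathcal F$ and Borel sets $W$.*

*Proof.* By conditioning on $\mathcal F$ and dominated convergence, it suffices to prove convergence in total variation for non-random $U_j,U$.

Each query is a linear functional $q\mapsto f_q(x,y)$. On the linear span of these functionals define $(\ell,\ell')=\operatorname{Cov}(\ell(\sigma\Gamma),\ell'(\sigma\Gamma))$. This is an inner product. Indeed, $(\ell,\ell)=0$ forces $\ell(g_s)=0$ for all $s$. Then $\ell$ vanishes on the finite sections of any datum $q$. These sections tend to $q$ in the sense $\rightsquigarrow$, so $\ell(q)=0$.

Apply the Gram–Schmidt process to the successive queries and call the results $\lambda_1,\dots,\lambda_n$. Here $\lambda_k=0$ if the $k$-th query is a linear combination of earlier ones. Let $s_k$ be the value of $\lambda_k$ on the input datum. Then $\lambda_k$ is determined by $(\xi,s_1,\dots,s_{k-1})$, and the transcript is determined by $(\xi,s_1,\dots,s_n)$, through Borel rules that do not depend on the input.

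Consider the input $U+\sigma\Gamma$. By induction on $k$, the law of $\sigma\Gamma$ given $(\xi,s_1,\dots,s_{k-1})$ is the Gaussian law obtained by prescribing the values of the now fixed functionals $\lambda_1,\dots,\lambda_{k-1}$. Since $\lambda_k$ is orthogonal to these, $s_k$ has conditional law $N(\lambda_k(U),1)$ when $\lambda_k\ne0$. Otherwise $s_k=0$. The same holds for $U_j$.

Hence the law of $(\xi,s_1,\dots,s_n)$ for $U_j$ has density

$$\prod_{k=1}^n\exp\Big(\lambda_k(U_j-U)\big(s_k-\lambda_k(U)\big)-\tfrac12\lambda_k(U_j-U)^2\Big)$$

with respect to its law for $U$. At each fixed $(\xi,s_1,\dots,s_n)$, every $\lambda_k$ is a finite combination of evaluations, so $\lambda_k(U_j-U)\to0$. The densities tend to $1$ pointwise, and Scheffé's lemma completes the proof. $\square$

Call a finite method *consistent* if $\langle x_n-\varsigma^*,v\rangle\to0$ in probability for every $v\in\mathbb E$ and every $f_q\in\mathcal Q$ with $Q$ invertible. This asks only for weak convergence on strongly convex problems.

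**Theorem 3.2.** *Suppose that $\mathbb K$ is not boundedly compact. For every consistent finite method the following hold.*

(i) *There are a solvable $f\in\mathcal Q$ and $v\in\mathbb E$ such that $\{\langle x_n,v\rangle\}$ diverges almost surely.*

(ii) *There is $f\in\mathcal Q$ with exactly one solution such that $\limsup_n\|x_n-\varsigma^*\|>0$ almost surely.*

(iii) *If $\mathbb K=\mathbb E$, there is $f\in\mathcal Q$ with exactly one solution such that $\{x_n\}$ is almost surely unbounded.*

*Proof.* **Part 1: Target points.** The set $\mathbb K$ contains a weakly convergent sequence that stays at a positive distance from its weak limit. After a translation and a dilation, convexity lets us assume that $\mathbb K$ contains $0$ and unit vectors $h_j\rightharpoonup0$.

Multiplying $f$ by a positive constant does not change $\Sigma$. We may therefore replace the bound $Q\preceq I$, in both hypothesis and conclusion, by $Q\preceq LI$, where $L$ is the absolute constant found in Part 2.

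We shall choose non-random vectors $w_k=h_{j_k}$ and put

$$z_0=0,\qquad z_k=y_k+\rho_kw_k\quad(k\ge1).$$

For even $k$, take $y_k=z_{k-2}$ and $\rho_k=4^{-k}$. For odd $k$, the choice depends on the assertion being proved:

- for (i), take $y_1=0$ and $\rho_1=\frac12$, and take $y_k=z_{k-2}$ and $\rho_k=4^{-k}$ for $k\ge3$;
- for (ii), take $y_k=z_{k-1}$ and $\rho_k=\frac12$;
- for (iii), take $y_k=z_{k-1}$ and $\rho_k=k$.

All $z_k$ lie in $\mathbb K$, since in the first two cases they are convex combinations of $0$ and the $h_j$. Also $\rho_k\ge4^{-k}$ and $\|z_k\|\le k+1$. The points $z_{2k}$ converge to some $z_\infty\in\mathbb K$, with

$$\|z_{2k}\|\le\tfrac1{15},\qquad\|z_{2k}-z_\infty\|\le\tfrac1{15}.$$

In case (i) we also have $\|z_k-\frac12w_1\|\le\frac1{15}$ for odd $k$.

**Part 2: A sequence of random problems.** Define

$$\eta_k=64^{-k},\quad\theta_k=16^{-k-2},\quad B_0=1,\quad B_k=2B_{k-1}+\frac{(2k+2)^2}{\eta_k},\quad\epsilon_k=\frac{\theta_k}{2(k+1)B_k}.$$

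The indices $j_k$ will be large enough that

$$|\langle w_k,y_k-z_{k-1}\rangle|\le\theta_{k-1},\qquad\rho_k|\langle w_k,b_i\rangle|\le\theta_k\quad(i\le k). \tag{5}$$

Let $\Gamma_0,\Gamma_1,\dots$ be independent copies of $\Gamma$, independent of $\xi$. Let $\mathcal F_k$ be generated by $\Gamma_0,\dots,\Gamma_k$, and let $\mathcal F_{-1}$ be trivial. For numbers $\sigma_k>0$ chosen in Part 3, put

$$\Omega_k=\{\sigma_i\|\Gamma_i\|\le\epsilon_i\text{ for all }i\le k\},\qquad\Omega_\infty=\bigcap_k\Omega_k.$$

We construct $\mathcal F_{k-1}$-measurable data $\bar q_k$ and set

$$q_k=(Q_k,c_k)=\bar q_k+\sigma_k\Gamma_k.$$

On $\Omega_k$ we shall have $\bar q_k=(A_k,A_kz_k)$ with $A_k\succeq B_k^{-1}I$. This implies, on $\Omega_k$,

$$(1-\theta_k)A_k\preceq Q_k\preceq(1+\theta_k)A_k,\qquad\|m_k-z_k\|\le\theta_k,\qquad\|\varsigma_k-z_k\|\le\theta_k, \tag{6}$$

where $m_k$ and $\varsigma_k$ minimize $\varphi_{q_k}$ on $\mathbb E$ and on $\mathbb K$, respectively. The first claim holds because $\epsilon_k\le\theta_k/B_k$. For $x=m_k$ or $x=\varsigma_k$, optimality and $z_k\in\mathbb K$ give

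$$\frac{\|z_k-x\|^2}{2B_k}\le\|z_k-x\|^2_{Q_k}\le\langle Q_kz_k-c_k,z_k-x\rangle\le(k+1)\epsilon_k\|z_k-x\|,$$

which proves the other two.

Start with $\bar q_0=(I,0)$. For $k\ge1$, put $\bar q_k=q_{k-1}$ outside $\Omega_{k-1}$. On $\Omega_{k-1}$, let $A_k$ be the operator $Q'$ of Lemma 3.1 for

$$(Q,m,z,w,\eta)=(Q_{k-1},m_{k-1},z_k,w_k,\eta_k),$$

and put $\bar q_k=(A_k,A_kz_k)$. To see that the lemma applies, write $d_k=z_k-m_{k-1}$. By (5) and (6),

$$|\langle w_k,y_k-m_{k-1}\rangle|\le2\theta_{k-1},\qquad\text{and so}\qquad\langle w_k,d_k\rangle\ge\rho_k/2. \tag{7}$$

Since $\|d_k\|\le2k+2$, inequality (4) gives $\|A_k^{-1}\|\le B_k$, as required.

We next bound the norms. Let $\Pi_k$ be the orthogonal projection onto $w_k^\perp$, so that $\Pi_kd_k=\Pi_k(y_k-m_{k-1})$. If $y_k=z_{k-1}$, this vector has norm at most $\theta_{k-1}$. If $y_k=z_{k-2}$, then

$$y_k-m_{k-1}=-d_{k-1}+(z_{k-2}-m_{k-2})+(z_{k-1}-m_{k-1}).$$

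In that case (6) and (7) give $\|\Pi_kd_k+d_{k-1}\|\le\theta_{k-2}+3\theta_{k-1}\le2\cdot16^{-k}$, while $\|d_{k-1}\|^2_{Q_{k-1}}\le2\eta_{k-1}$. In both cases (3) yields

$$\|A_k\|^{1/2}\le(1+4^{1-k})\|Q_{k-1}\|^{1/2}+25\cdot2^{-k}.$$

Together with (6), this shows that $\|A_k\|,\|Q_k\|\le L$ on $\Omega_k$ for an absolute constant $L$.

Finally, keep the earlier choices fixed and let $j_k\to\infty$. By (7), the vector $\omega$ of Lemma 3.1 tends weakly to $0$, while $d_k$ stays bounded. The right side of (2) therefore tends to $\|x-m_{k-1}\|^2_{Q_{k-1}}+\eta_k$ for each $x$. The constant cancels in the bifunction, so

$$\bar q_k\rightsquigarrow q_{k-1}\quad\text{as }j_k\to\infty. \tag{8}$$

**Part 3: Choice of the parameters.** Put $n_0=0$. We choose $\sigma_0$ and then, for $k=1,2,\dots$, the numbers $\sigma_k$, $j_k$ and $n_k$, in this order. Each $\sigma_k$ is small enough that

$$\mathbb P(\sigma_k\|\Gamma_k\|>\epsilon_k)\le2^{-k-2}. \tag{9}$$

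In particular, $\mathbb P(\Omega_\infty)\ge\frac12$. For $k\ge1$ we also arrange that

$$\big|\mathbb P(H\cap\{\tau_{n_{k-1}}(q_k)\in W\})-\mathbb P(H\cap\{\tau_{n_{k-1}}(q_{k-1})\in W\})\big|\le2^{-k} \tag{10}$$

for all $H\in\mathcal F_{k-2}$ and all Borel sets $W$.

This takes two applications of Lemma 3.2. First compare $q_{k-1}=\bar q_{k-1}+\sigma_{k-1}\Gamma_{k-1}$ with

$$q_{k-1}+\sigma_k\Gamma_k=(\bar q_{k-1}+\sigma_k\Gamma_k)+\sigma_{k-1}\Gamma_{k-1}.$$

Apply the lemma with noise $\sigma_{k-1}\Gamma_{k-1}$ and with $\mathcal F$ generated by $\mathcal F_{k-2}$ and $\Gamma_k$. The corresponding probabilities differ by at most $2^{-k-1}$ when $\sigma_k$ is small. Fix such a $\sigma_k$. Then compare $q_{k-1}+\sigma_k\Gamma_k$ with $\bar q_k+\sigma_k\Gamma_k$. By (8) and the lemma with noise $\sigma_k\Gamma_k$ and $\mathcal F=\mathcal F_{k-1}$, the difference is at most $2^{-k-1}$ for all large $j_k$. This proves (10).

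We take $j_k$ so large that (5) holds as well. By (8) we may further require that, with probability at least $1-2^{-k}$, all coordinates of $\bar q_k-q_{k-1}$ with indices at most $k$ have modulus at most $2^{-k}$.

Let $E_k(q)$ be the event that the method, run on $f_q$, produces

$$|\langle x_{n_k}-z_k,v\rangle|>\tfrac1{20}\quad\text{for some }v\in\{w_1,w_k\}.$$

On $\Omega_k$, consistency applies to $q_k$, whose solution is within $\theta_k<\frac1{40}$ of $z_k$. By dominated convergence we can choose $n_k>n_{k-1}$ such that

$$\mathbb P(\Omega_k\cap E_k(q_k))\le2^{-k}. \tag{11}$$

**Part 4: The limiting problem.** By (9), the coordinate requirement and the Borel–Cantelli lemma, every coordinate of $q_k$ converges almost surely.

The sequence $\{q_k\}$ is also almost surely bounded. Outside $\Omega_\infty$, it eventually changes only by the summable terms $\sigma_k\Gamma_k$. On $\Omega_\infty$ we have $\|Q_k\|\le L$. There $A_kz_k$ is bounded for even $k$, and for odd $k$,

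$$\|A_kz_k\|\le\|A_kd_k\|+\|A_km_{k-1}\|\le\sqrt{L\eta_k}+L .$$

Thus $q_k\rightsquigarrow q_\infty=(Q_\infty,c_\infty)$ almost surely.

On $\Omega_\infty$ we have $0\preceq Q_\infty\preceq LI$. Since $c_{2k}=Q_{2k}m_{2k}$ and $m_{2k}\to z_\infty$, we get $c_\infty=Q_\infty z_\infty$. So $z_\infty\in\mathbb K$ minimizes $\varphi_{q_\infty}$ on all of $\mathbb E$ and solves the limiting problem.

In cases (ii) and (iii) it is the only solution. There $z_k-z_{k-1}$ equals $\rho_kw_k$ or $\rho_kw_k-\rho_{k-1}w_{k-1}$. Hence (5) and (6) give $|\langle b_i,d_k\rangle|\le3\theta_{k-1}$ for $k>i$. By (4) and (6),

$$\langle Q_k^{-1}b_i,b_i\rangle\le\frac{\langle Q_{k-1}^{-1}b_i,b_i\rangle+9\theta_{k-1}^2/\eta_k}{1-\theta_k}\qquad(k>i).$$

Both $\sum\theta_k$ and $\sum\theta_{k-1}^2/\eta_k$ converge, so the left side is bounded by some $C_i$. Therefore $\langle b_i,x\rangle^2\le C_i\langle Q_kx,x\rangle$ for all $x$ and all $k>i$. Letting $k\to\infty$ shows that $Q_\infty$ is injective, which proves uniqueness.

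**Part 5: The method on the limiting problem.** We claim that $\tau_n(q_k)\to\tau_n(q_\infty)$ in probability for each $n$. This is clear for $n=0$. Suppose that it holds for $n$. By (10), the laws of $\tau_n(q_k)$ converge in total variation. Lemma 2.3 then shows that the next query converges in probability. Almost surely, the functions $f_{q_k}$ converge pointwise and are equi-Lipschitz on bounded sets. So the next answer converges in probability too, and the claim follows.

Lemma 2.3, applied to an indicator function, now gives $\mathbb P(H\cap E_k(q_l))\to\mathbb P(H\cap E_k(q_\infty))$ as $l\to\infty$, for every event $H$. Take $H=\Omega_{k-1}$, which belongs to $\mathcal F_{l-2}$ for all $l>k$. Summing (10) over $l>k$, and using (9) and (11), we obtain

$$\mathbb P(\Omega_\infty\cap E_k(q_\infty))\le\mathbb P(\Omega_{k-1}\cap E_k(q_k))+2^{-k}\le3\cdot2^{-k}.$$

By the Borel–Cantelli lemma and Fubini's theorem, we can fix a realization of $(\Gamma_k)$ in $\Omega_\infty$ such that Part 4 applies and, for almost every seed, only finitely many $E_k(q_\infty)$ occur. Let $f=f_{q_\infty}$ be the resulting non-random bifunction.

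Note that $\frac1{15}+\frac1{20}<\frac18$. In case (i), $\langle x_{n_k},w_1\rangle$ is eventually below $\frac18$ for even $k$ and above $\frac38$ for odd $k$. In cases (ii) and (iii), for all large odd $k$,

$$\|x_{n_k}-z_\infty\|\ge\langle x_{n_k}-z_\infty,w_k\rangle\ge\rho_k-\tfrac18 .$$

This proves the three assertions. $\square$

**Corollary 3.1.** *The following are equivalent.*

(a) *$\mathbb K$ is boundedly compact.*

(b) *Some deterministic finite method converges strongly to $\varsigma^*$ for every solvable $f$ satisfying (f1)–(f3).*

(c) *Some finite method almost surely converges weakly to a solution for every solvable $f\in\mathcal Q$.*

(d) *Some finite method almost surely converges strongly to the solution for every uniquely solvable $f\in\mathcal Q$.*

*Proof.* Theorem 3.1(ii) gives (a)⇒(b), and (b) implies (c) and (d). A method as in (c) or (d) is consistent, so Theorem 3.2 gives (a). $\square$

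**Remark 3.1.** When $\mathbb K$ is bounded, uniqueness cannot be added to Theorem 3.2(i). The best of $p_1,\dots,p_n$ gives a bounded minimizing sequence for $\varphi_q$, and this converges weakly whenever the minimizer is unique.

### 3.3. A residual estimate restores strong convergence

We now add one condition.

(f4) For $x\in\mathbb K$, the function $f(x,\cdot)$ is Gâteaux differentiable at $x$, and its gradient $F(x)$ there is norm continuous in $x\in\mathbb K$.

Under (f1), (f3) and (f4), we have $f(x,y)\ge\langle F(x),y-x\rangle$. Hence $F$ is pseudomonotone, and $\Sigma=\{x\in\mathbb K:0\in F(x)+N_{\mathbb K}(x)\}$. As the residual we use Robinson's normal map [14],

$$R(u)=F(P_{\mathbb K}u)+u-P_{\mathbb K}u,\qquad u\in\mathbb E.$$

It equals $F$ when $\mathbb K=\mathbb E$. Pseudomonotonicity and the projection inequality give

$$\langle R(u),z-P_{\mathbb K}u\rangle\le0\qquad(z\in\Sigma). \tag{12}$$

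An *estimator* is any function $e:\mathbb E\to[0,\infty)$ such that, for some positive constants $C_r$ and $C_e$,

$$\|R(u)\|\le C_r\,e(u),\qquad e(u)\le C_e\|R(u)\|\qquad(u\in\mathbb E). \tag{13}$$

As in a posteriori error analysis [15], $C_r$ is the *reliability constant* and $C_e$ is the *efficiency constant*. A method may now query values of $e$ as well as values of $f$.

**Algorithm 2**

STEP 0: Take $C_e$ as in (13) and a dense sequence $\{u_i\}$ in $\mathbb E$. Put $a_i=P_{\mathbb K}u_i$ and $V_m=\operatorname{span}\{u_i,a_i:i\le m\}$. Set $n=1$.

STEP 1: Evaluate $e(u_i)$ for $i\le n$, and put $J_n=\{i\le n:e(u_i)>0\}$.

STEP 2: For each $i\in J_n$, run through $m=n,n+1,\dots$ and compute $g\in V_m$ with $\|g-P_{V_m}R(u_i)\|\le1/m$, until

$$e(u_i)\le2C_e\|g\|\quad\text{and}\quad m\|g\|\ge n(1+\|a_i\|).$$

Then put $w_{i,n}=g/\|g\|$.

STEP 3: Define $\gamma_n(x)=\max\big(\{0\}\cup\{\langle w_{i,n},x-a_i\rangle:i\in J_n\}\big)$. Let $x_n$ be the first $p_l$ at which $\|\cdot\|+2\gamma_n$ is within $1/n$ of its infimum over $\mathbb K$. Increase $n$ by one and return to STEP 1.

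Each iteration uses finitely many values. Indeed, for $a\in\mathbb K$ and $t>0$,

$$-f(a,a-tv)/t\le\langle F(a),v\rangle\le f(a,a+tv)/t,$$

and both bounds tend to the middle term as $t\downarrow0$. So each $g$ can be computed with the required accuracy. The loop ends because $g\to R(u_i)\ne0$ as $m\to\infty$.

For maximal monotone operators, the next formula is the regularity property of Verona and Verona [16], applied to the inverse operator.

**Lemma 3.3.** *Let $f$ be solvable and satisfy (f1)–(f4). For $x\in\mathbb K\setminus\Sigma$,*

$$\operatorname{dist}(x,\Sigma)=\sup_{i:\,R(u_i)\neq0}\frac{\langle R(u_i),x-a_i\rangle}{\|R(u_i)\|}.$$

*Proof.* By (12), each quotient is at most $\operatorname{dist}(x,\Sigma)$. Let $0<r<\operatorname{dist}(x,\Sigma)$, and apply Lemma 2.4 on $\mathbb K\cap B(x,r)$ to obtain a point $a$. Since $\mathbb K$ meets the interior of the ball, the sum rule for normal cones [11] gives

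$$F(a)+\nu=\lambda(x-a),\qquad\nu\in N_{\mathbb K}(a),\quad\lambda\ge0,$$

where $\lambda=0$ unless $\|x-a\|=r$. As $a\notin\Sigma$, we have $\lambda>0$. For $u=a+\nu$ we get $P_{\mathbb K}u=a$ and $R(u)=\lambda(x-a)\neq0$, so the quotient at $u$ equals $r$. Continuity of $R$ and density of $\{u_i\}$ finish the proof. $\square$

**Theorem 3.3.** *Let $f$ be solvable and satisfy (f1)–(f4), and let $e$ satisfy (13). Then Algorithm 2, which uses $C_e$ but not $C_r$, converges strongly to $\varsigma^*$.*

*Proof.* Fix $i\in J_n$, and let $m$ and $g$ be the values at which STEP 2 stops. Then $\|R(u_i)\|\le2C_rC_e\|g\|$. Since $a_i\in V_m$, inequality (12) gives

$$\langle P_{V_m}R(u_i),\varsigma^*-a_i\rangle\le\langle R(u_i),P_{V_m}\varsigma^*-\varsigma^*\rangle\le2C_rC_e\|g\|\operatorname{dist}(\varsigma^*,V_n).$$

Replacing $P_{V_m}R(u_i)$ by $g$ adds at most $\|\varsigma^*-a_i\|/m\le\|g\|(1+\|\varsigma^*\|)/n$. Hence

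$$\gamma_n(\varsigma^*)\le2C_rC_e\operatorname{dist}(\varsigma^*,V_n)+\frac{1+\|\varsigma^*\|}n\longrightarrow0 .$$

By STEP 3,

$$\limsup_n\big(\|x_n\|+2\gamma_n(x_n)\big)\le\|\varsigma^*\|. \tag{14}$$

In particular $\{x_n\}$ is bounded. Let $\bar x\in\mathbb K$ be a weak cluster point. For each fixed $i$ with $R(u_i)\ne0$, we have $w_{i,n}\to R(u_i)/\|R(u_i)\|$ in norm. Therefore (14) and Lemma 3.3 give

$$\|\bar x\|+2\operatorname{dist}(\bar x,\Sigma)\le\|\varsigma^*\|\le\|\bar x\|+\operatorname{dist}(\bar x,\Sigma).$$

Thus $\bar x\in\Sigma$ and $\bar x=\varsigma^*$. So $x_n\rightharpoonup\varsigma^*$, and (14) turns this into norm convergence. $\square$

**Theorem 3.4.** *Let $\mathbb K=\mathbb E$, and consider a deterministic method that queries one value of $f$ or of $e$ at each time. Suppose that it converges weakly to the solution whenever $f_q\in\mathcal Q$, $Q$ is invertible, and $e$ satisfies (13) with $C_r=1$ and some finite $C_e$. Then it fails to converge weakly for some solvable $f\in\mathcal Q$ and some estimator with $C_r=1$ and $C_e=4$.*

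*Proof.* After scaling $f$ and $e$, we may allow $Q\preceq36I$. We answer the queries while updating a function $\varphi(x)=\frac12\|x-m\|_Q^2$, starting from $Q=I$ and $m=0$. Let $S$ be the finite set of points that have occurred in queries so far. Put $s_1=b_1$ and $\rho_k=2^{-k}$. Stage $k$ uses the equivalent norm

$$|g|_k=\big(\|g\|^2+\rho_k^{-2}\langle s_k,g\rangle^2\big)^{1/2}.$$

**The construction.** A query of $f(x,y)$ is answered by $\varphi(y)-\varphi(x)$. A first query of $e(x)$ in stage $k$ is answered by $2|\nabla\varphi(x)|_k$, and repeated queries receive the same answer.

If this answer would be zero, we first make a *shift*: replace $m$ by $m+tQ^{-1}w$, where $t>0$ and $w\perp S$ is a unit vector. A shift preserves all earlier values of $f$ and subtracts $tw$ from every gradient. We keep the total displacement of $m$ under all shifts below $\frac1{10}$.

Stage $k$ ends at its first output satisfying $|\langle x_n-m,b_1\rangle|<\frac1{10}$. We then make a *jump*. Choose a unit vector $w_k$ orthogonal to $S$, $\nabla\varphi(S)$, $m$, $s_k$ and $b_1$. Apply Lemma 3.1 with $w=w_k$, with $d=d_k:=s_k+\rho_kw_k$, and with some $0<\eta_k\le16^{-k}$. Replace $(Q,m)$ by $(Q',m+d_k)$, and put $s_{k+1}=-d_k$.

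By (2), a jump preserves all earlier values of $f$. At $x\in S$ it changes the gradient $g$ into

$$g-\rho_k^{-1}\big(\langle s_k,g\rangle+\eta_k\big)w_k. \tag{15}$$

During stage $k$ we have $\|s_k\|_Q^2=\eta_{k-1}$, where $\eta_0=1$. Thus (3) gives, at all times,

$$\|Q\|^{1/2}\le1+\sum_{k\ge1}2^k(4^{1-k}+4^{-k})=6.$$

Moreover, $\|s_k\|\le2$, $d_k+d_{k+1}=\rho_{k+1}w_{k+1}$ and $\langle d_k,b_1\rangle=(-1)^{k-1}$. In particular $\|m\|\le4$ at all times.

**Validity of the estimator.** Suppose that $e(x)$ is first queried in stage $k$. Let $r(x)$ denote the current value of $|\nabla\varphi(x)|_k$ during that stage, and of $\|\nabla\varphi(x)\|$ afterwards. Initially $r(x)=e(x)/2>0$.

A later shift changes $r(x)$ by at most $(1+2/\rho_k)t$. By (15), the $k$-th jump changes it by at most $\eta_k/\rho_k$. For $l>k$, the $l$-th jump changes $\nabla\varphi(x)$ by at most

$$\rho_l^{-1}\big(6\sqrt{\eta_{l-1}}\,(\|x\|+4)+\eta_l\big).$$

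Every parameter $t$ or $\eta$ in these bounds is chosen after $e(x)$ was queried, and each choice affects only finitely many queried points. We can therefore choose the parameters successively so that, for each $x$, the bounds sum to at most $e(x)/4$. Then, at all later times,

$$r(x)\le e(x)\le4r(x). \tag{16}$$

**Every stage ends.** Suppose that stage $k$ never ends. Then $Q$ stays fixed and invertible, and $m$ converges. The limiting quadratic agrees with all answers for $f$. At points where $e$ was never queried, define $e$ as the norm of its gradient. By (16), this gives an estimator with $C_r=1$ and $C_e=4(1+2/\rho_k)$. The method must converge weakly to the limit of $m$. This forces the stage to end, a contradiction.

**The limit.** The values of $m$ at the ends of even stages converge in norm to some $m_\infty$. Along a subsequence of these stages, $Q$ converges in the weak operator topology to some $Q_\infty$ with $0\preceq Q_\infty\preceq36I$. The function $\varphi_\infty(x)=\frac12\|x-m_\infty\|^2_{Q_\infty}$ has a minimizer and agrees with all answers for $f$.

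At each point where $e$ was queried, the gradients have summable increments. They therefore converge in norm, necessarily to $\nabla\varphi_\infty(x)$. Put $e=\|\nabla\varphi_\infty\|$ elsewhere. By (16), $e$ is an estimator with $C_r=1$ and $C_e=4$.

On this problem the method produces the outputs seen in the construction. At the ends of successive stages, $\langle x_n,b_1\rangle$ is alternately within $\frac15$ of $0$ and of $1$. So $\{x_n\}$ does not converge weakly. $\square$

## 4. Theoretical application

We turn to the two special cases considered in [1]. For a map $\mathcal S:\mathbb E\to\mathbb E$, a finite method reads one number $\langle\mathcal Sx,v\rangle$ at a time.

**Corollary 4.1.** (i) *No finite method almost surely converges weakly to the fixed point for every affine firmly nonexpansive map of $\mathbb E$ that has exactly one fixed point.*

(ii) *Let $\mathcal S$ be continuous and have a fixed point, and let $I-\mathcal S$ be monotone, as it is for a $\kappa$-strict pseudo-contraction. Given an estimator of $\|x-\mathcal Sx\|$ with known efficiency constant, Algorithm 2 converges strongly to the fixed point of least norm.*

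*Proof.* (i) For $0\preceq Q\preceq I$, the map $\mathcal Sx=x-Qx+c$ is firmly nonexpansive, and its fixed points are the minimizers of $\varphi_q$ on $\mathbb E$. By (1), each query of $\mathcal S$ can be answered from one value of $f_q$. Apply Theorem 3.2(iii).

(ii) Apply Theorem 3.3 with $\mathbb K=\mathbb E$ and $f(x,y)=\langle x-\mathcal Sx,y-x\rangle$. $\square$

The variational inequality for $\mathcal L:\mathbb E\to\mathbb E$ is (EP) with $f(x,y)=\langle\mathcal L(x),y-x\rangle$.

**Corollary 4.2.** *Consider the solvable variational inequalities on $\mathbb K$ whose operators are continuous and pseudomonotone on $\mathbb K$. A finite method that almost surely converges to a solution of each of them, weakly or strongly, exists if and only if $\mathbb K$ is boundedly compact. The same is true for the subclass of affine monotone $1$-Lipschitz operators. For every $\mathbb K$, the least-norm solution is obtained by Algorithm 1 with two limits. It is obtained by Algorithm 2 with one limit when an estimator with known efficiency constant is supplied.*

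*Proof.* These bifunctions satisfy (f1)–(f4), so Theorems 3.1 and 3.3 apply. Necessity follows from Corollary 3.1 and (1), with $\mathcal L(x)=Qx-c$. $\square$

## 5. An illustration

The following example, in the spirit of [6], shows the mechanism for one particular method. All values are computed exactly.

**Example 5.1.** Let $\mathbb K=\mathbb E=\ell^2$, and prescribe any positive regularization parameters $\alpha_n\to0$. Choose indices $n_k$ with $n_{k+1}\ge n_k+2$ and $\alpha_{n_k}\le4^{-k}$. For $x\in\ell^2$ write $s_k=\langle x,b_{n_k}\rangle$ and $t_k=\langle x,b_{n_k+1}\rangle$, and let $x'$ collect the remaining coordinates. Put

$$\varphi(x)=\frac12\|x'\|^2+\frac12\sum_{k\ge1}\Big[(2^{-k}s_k+t_k-2^{-k})^2+(t_k-2^{-k})^2\Big].$$

This convex quadratic has a bounded Hessian and the unique minimizer $\varsigma^*=\sum_k2^{-k}b_{n_k+1}$.

Let $x_n$ minimize $\varphi+\frac12\alpha_n\|\cdot\|^2$ on $\operatorname{span}\{b_1,\dots,b_n\}$. For $n=n_k$ the coordinate $t_k$ is forced to vanish, and therefore

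$$s_k=\frac{4^{-k}}{4^{-k}+\alpha_{n_k}}\ge\frac12 .$$

Hence $\|x_{n_k}-\varsigma^*\|\ge\frac12$ for every $k$.

The part of $\nabla\varphi(x_{n_k})$ visible in the subspace has norm $\alpha_{n_k}\|x_{n_k}\|\le2\cdot4^{-k}$. The next coordinate of this gradient has modulus at least $2^{-k}$. STEP 2 of Algorithm 2 keeps the ratio of the full residual to its visible part bounded, and so excludes this behaviour.

## Conclusion

For solvable problems satisfying (f1)–(f3), convergence can be guaranteed from finitely many bifunction values per iteration exactly when the feasible set is boundedly compact. On every other feasible set, the obstruction is already present for convex quadratics. It is not removed by step size rules, inertia, anchoring, adaptive discretization or randomization, as long as the method sees only such values. Under (f4), a constant-factor estimate of the residual norm with a known efficiency constant is enough to recover strong convergence to the least-norm solution.

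## References

[1] K. Muangchoo, An explicit strong convergence iterative scheme for solving equilibrium problems.

[2] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[3] D. Q. Tran, M. L. Dung and V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.

[4] D. V. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.*, **111** (2017), 823–840.

[5] N. T. Vinh and L. D. Muu, Inertial extragradient algorithms for solving equilibrium problems, *Acta Math. Vietnam.*, **44** (2019), 639–663.

[6] T. I. Seidman, Nonconvergence results for the application of least-squares estimation to ill-posed problems, *J. Optim. Theory Appl.*, **30** (1980), 535–547.

[7] Y. Alber and I. Ryazantseva, *Nonlinear Ill-posed Problems of Monotone Type*, Springer, Dordrecht (2006).

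[8] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.*, **24**, No 4 (1984), 181–182.

[9] A. Bastounis, A. C. Hansen and V. Vlačić, The extended Smale's 9th problem, arXiv:2110.15734.

[10] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna and M. Seidel, Computing spectra – On the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[11] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[12] J.-C. Yao, Variational inequalities with generalized monotone operators, *Math. Oper. Res.*, **19** (1994), 691–705.

[13] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press (1988).

[14] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), 691–714.

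[15] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press (2013).

[16] A. Verona and M. E. Verona, Regular maximal monotone operators, *Set-Valued Anal.*, **6** (1998), 303–312.
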